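# Long simplex paths on the odd cycle and clique relaxations of the stable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Michini and Sassano proved that the fractional stable set polytope of an $n$-node graph has diameter at most $n$ and satisfies the Hirsch bound. Its monotone diameter is also linear in $n$. We show that short simplex paths are lost once the edge formulation is strengthened by odd cycle or by clique inequalities. For the odd cycle relaxation, which is the first Chvátal closure of the edge formulation, we construct $n$-node graphs and a starting vertex from which the primal simplex method needs $n^{\Omega(\log n)}$ pivots to maximize $\sum_v x_v$, whatever the pivot rule. For the clique relaxation we obtain $2^{\Omega(n/\log^2 n)}$, and this exponent is optimal up to a polylogarithmic factor. We also consider the Hirsch Conjecture in its pivot form, where degenerate pivots are counted. In this form we prove it for the edge formulation and disprove it for the clique formulation, already on graphs with no clique of more than six nodes. The lower bounds concern monotone paths and pivots, not the combinatorial diameter of the two relaxations.

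**Keywords** Polytope · Monotone diameter · Hirsch Conjecture · Stable set problem · Chvátal closure

**Mathematics Subject Classification** 52B05 · 90C27 · 90C49 · 90C57

## 1 Introduction

The *monotone diameter* of a polytope is the least number $T$ such that, for every linear objective, every vertex is joined to an optimal one by at most $T$ improving edges. Like the combinatorial diameter, it bounds from below the worst-case number of pivots of the primal simplex method, for all pivot rules at once. The Hirsch Conjecture is usually stated as the bound $f-d$ on the combinatorial diameter of a $d$-dimensional polytope with $f$ facets. Dantzig [6, p. 160] recorded it in a *pivot form*: in a linear program with $m$ equations, any basic feasible solution can be reached from any other by at most $m$ feasible pivots. Santos [22] refuted the conjecture, and it is natural to ask which linear programs of combinatorial optimization still obey it.

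For the stable set problem on a graph $G$ with $n$ nodes, the strongest and the weakest formulation both behave well. The stable set polytope STAB$(G)$ has $(0,1)$ vertices. By Naddef's argument [20], it satisfies the Hirsch bound and both of its diameters are at most $n$. Michini and Sassano [18] proved that the fractional stable set polytope FSTAB$(G)$, defined by the edge constraints, has combinatorial diameter at most $n$ and satisfies the Hirsch bound. Linear bounds were later found for the diameter [8] and for the monotone diameter [2] of all half-integral polytopes. In particular, the monotone diameter of FSTAB$(G)$ is at most $3n$. Del Pia and Xu [9] recently obtained linear diameter and pivot bounds for the standard relaxation of the multilinear polytope, whose vertices can have exponentially large denominators.

One could therefore expect similar bounds for the two classical polytopes that lie between STAB$(G)$ and FSTAB$(G)$. These are the *odd cycle relaxation* TSTAB$(G)$ and the *clique relaxation* QSTAB$(G)$. The first is very close to FSTAB$(G)$: it results from one round of Chvátal–Gomory cuts [12], or from one round of the Lovász–Schrijver operator [17], and it has an extended formulation of polynomial size [23].

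Our main result is that this single round of cuts can raise the monotone diameter from linear to $n^{\Omega(\log n)}$, and that clique inequalities can raise it to $2^{\Omega(n/\log^2 n)}$. Both bounds hold for the unweighted problem. We exhibit a path of this length along which there is only one improving edge at each step. We also show that the pivot form of the Hirsch Conjecture is true for the edge formulation and false for the clique formulation.

These results have two limits. The long paths start at specially chosen fractional vertices of polytopes with superpolynomially many facets, so they do not bear on the polynomial Hirsch Conjecture. Also, our counterexample to the pivot form violates the bound $f-d$ after an arbitrarily small generic perturbation of the right-hand side, but we do not decide whether QSTAB$(G)$ itself can violate that bound.

Several ingredients come from earlier work. Encoding arbitrary linear systems in combinatorial linear programs goes back to De Loera and Onn [7] and, for packing relaxations, to Průša and Werner [21]. The encoding given here is designed to remain valid when all odd cycle inequalities are added. We combine it with the lower bound for parametric shortest paths [4,11,19], and with the binary encoding of a parabola used by Kortenkamp et al. [16]. Black [3] recently used the same parabola to construct lattice polytopes in $[0,3]^d$ with exponential monotone diameter. His polytopes are built for the purpose, whereas we can only choose the graph. We know of no earlier superpolynomial lower bound on the monotone diameter of TSTAB$(G)$ or QSTAB$(G)$.

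Graphs are simple and undirected unless stated otherwise. For $U\subseteq V(G)$, the symbols $G[U]$ and $N(U)$ stand for the induced subgraph and for the set of neighbors of $U$ outside $U$, and $x(U)=\sum_{u\in U}x_u$. We set $H(x)=\{u: x_u=\frac12\}$. A *wheel* consists of a cycle, its *rim*, and of a *hub* adjacent to every rim node.

Section 2 collects the definitions and the known results that we use. Section 3 proves the pivot bound for the edge formulation. Section 4 presents the encoding, Sect. 5 applies it to the Hirsch bound, and Sect. 6 proves the lower bounds on the monotone diameter.

## 2 Three relaxations of the stable set polytope

Let $G=(V,E)$ have $n$ nodes. We consider the polytopes

$$\begin{aligned}
\mathrm{FSTAB}(G)&=\{x\in[0,1]^V: x_u+x_v\le 1\ \ \forall\, uv\in E\},\\
\mathrm{TSTAB}(G)&=\{x\in \mathrm{FSTAB}(G): x(C)\le (|C|-1)/2\ \ \forall \text{ odd cycles } C\},\\
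\mathrm{QSTAB}(G)&=\{x\in \mathbb R^V_+: x(Q)\le 1\ \ \forall \text{ cliques } Q\}.
\end{aligned}$$

In terms of $z_u=1-2x_u$, the edge and odd cycle inequalities read

$$z_u+z_v\ge 0,\qquad z(C)\ge 1. \tag{1}$$

The *edge formulation* of a graph without isolated nodes is the system $Ax+y=\mathbf 1$, $x,y\ge0$, where the rows of $A$ are the incidence vectors of the edges. In the *clique formulation*, they are the incidence vectors of the maximal cliques. In both cases $m$ denotes the number of rows. A *pivot* passes from a feasible basis of $[A\ \ I_m]$ to another feasible basis by exchanging one column. As in [18], it may be degenerate, with a pivot element of either sign.

**Definition 1** A path $x^0,\dots,x^T$ along the edges of a polytope is *forced* for an objective $c$ if, for each $t<T$, the vertex $x^{t+1}$ is the only neighbor $x$ of $x^t$ with $cx>cx^t$.

If such a path exists, the monotone diameter is at least $T$, and the primal simplex method started at $x^0$ performs at least $T$ nondegenerate pivots.

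We rely on four known results.

**Theorem 1** (Balinski [1]; see [18, Sect. 2]) *Every vertex $x$ of* FSTAB$(G)$ *is $(0,\frac12,1)$-valued, and every component of $G[H(x)]$ is nonbipartite.*

**Theorem 2** (Santos [22]) *For some $d$ and $f$, there is a simple rational $d$-polytope with $f$ facets and combinatorial diameter greater than $f-d$.*

Simplicity can be assumed by [15], and a small perturbation of the facets then gives rationality.

**Theorem 3** (Carstensen [4]; Mulmuley and Shah [19]; see [11, Theorem 1]) *For all large $\nu$, there is an acyclic digraph on $\nu$ nodes, with a source, a sink and arc lengths $a_e+b_ep$, such that the distance from source to sink is a piecewise linear function of $p\in\mathbb R$ with $\nu^{\Omega(\log\nu)}$ pieces. The numbers $a_e,b_e$ are rationals with $O(\log^3\nu)$ bits.*

**Theorem 4** (Harvey and van der Hoeven [13], in the Boolean circuit model) *Two $k$-bit integers can be multiplied by a circuit with $O(k\log k)$ gates of fan-in at most two.*

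## 3 Pivots on the fractional stable set polytope

The diameter bound of [18] does not count degenerate pivots. In this section we show that the Hirsch bound survives when they are counted, so that the counterexample of Sect. 5 separates the two formulations. Throughout the section, $G$ has no isolated nodes, and the *constraints* are the $n+m$ inequalities $x_u\ge0$ and $x_u+x_v\le 1$.

The moves in the next lemma, and the notion of a saturated cycle, come from [18, Sect. 4]. An odd cycle of integer valued nodes is *saturated* if all of its edges but one are tight.

**Lemma 1** *Let $x$ be a vertex of* FSTAB$(G)$. *Let $K$ be a nonempty set of integer valued nodes that is connected by tight edges and contains every 1-valued neighbor of its nodes. Raising the 0-valued nodes of $K$ and lowering its 1-valued nodes at the same rate follows an edge of* FSTAB$(G)$.

*If a 0-valued node of $K$ is adjacent to a $\frac12$-valued node or to another 0-valued node of $K$, the move ends with all of $K$ at $\frac12$, and we say that $K$ is* halved. *Otherwise it ends with the values on $K$ complemented, and we say that $K$ is* flipped.

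*Proof* Every tight edge at a 0-valued node of $K$ lies inside $K$, so the direction is feasible. The constraints that stay tight leave one degree of freedom on $K$, and they fix all other nodes. Indeed, a 0-valued node outside $K$ is fixed by its bound. A 1-valued node outside $K$ has no neighbor in $K$, so it is fixed by any incident edge. The $\frac12$-valued nodes are fixed by Theorem 1. The two kinds of edges named in the statement become tight after a step of $\frac12$, and any other constraint whose slack decreases becomes tight after a step of $1$. □

**Definition 2** A path along the edges of FSTAB$(G)$ is *nonrevisiting* if, for every constraint, the vertices of the path at which it is tight are consecutive.

**Theorem 5** *Any two vertices $x,x'$ of* FSTAB$(G)$ *are joined by a nonrevisiting path.*

*Proof* We define three intermediate points $\hat x,x^*,\hat x'$, and then join consecutive terms of $x,\hat x,x^*,\hat x',x'$.

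Let $S=\{u:\{x_u,x'_u\}=\{0,1\}\}$. Let $S_1$ be the union of the components of $G[S]$ with no neighbor in $H(x)$. Let $S_2$ be the union of the remaining components with no neighbor in $H(x')$. Set $S_3=S\setminus(S_1\cup S_2)$ and $U=H(x)\cup H(x')\cup S_3$.

Complementing $x$ on $S_1$, and $x'$ on $S_2$, gives two feasible points that are integer and equal outside $U$. No node of $U$ is 0-valued in both, so both vanish on $N(U)$. We obtain $\hat x$ and $\hat x'$ from these two points by the following modification.

Let $Y$ be a component of $G[U]$ that misses $H(x)$. It also misses $S_3$, so it is a component of $G[H(x')]$ and is nonbipartite. Among the stable sets of $G[Y]$ that keep tight all edges of $G[Y]$ tight at $x$, choose one with the largest number of tight edges. Let $\hat x$ be its incidence vector on $Y$.

This stable set saturates an odd cycle. To see this, take an edge of $G[Y]$ that is not tight. If no odd cycle were saturated, no component of the graph of tight edges would contain two adjacent 0-valued nodes. Complementing the component of one end of our edge would then give a stable set with more tight edges, and would lose none.

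We treat every such $Y$ in this way, and define $\hat x'$ symmetrically on the components that miss $H(x')$. Finally, $x^*$ equals $\frac12$ on $U$ and agrees with $\hat x$ and $\hat x'$ elsewhere.

We have $H(\hat x)=H(x)$. By Lemma 1, we can go from $x$ to $\hat x$ by flipping, one at a time, the components of the subgraph induced by the nodes where they differ.

To go from $\hat x$ to $x^*$, call *blocks* the components of the graph of tight edges on the integer valued nodes of $U$. Since $\hat x$ vanishes on $N(U)$, Lemma 1 applies to each block. Every component of $G[U]$ contains either a $\frac12$-valued node or a saturated odd cycle, whose block can be halved. We then repeatedly halve a block adjacent to a $\frac12$-valued node, until we reach $x^*$. The paths from $x'$ to $\hat x'$ and from $\hat x'$ to $x^*$ are symmetric.

In each of these four stages, a constraint changes between tight and slack at most once. It is thus enough to check that the terms of $(x,\hat x,x^*,\hat x',x')$ at which it is tight are consecutive. A node takes the following values.

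| Node | Values |
|---|---|
| outside $U\cup S$ | constant |
| in $S_1$ | $(a,1-a,1-a,1-a,1-a)$ |
| in a component of $G[U]$ that misses $H(x)$ | $(a,b,\frac12,\frac12,\frac12)$, with $a,b\in\{0,1\}$ |
| in a component of $G[U]$ that meets $H(x)$ and $H(x')$ | $(a,a,\frac12,b,b)$, with $a\ne b$ or $a=b=\frac12$ |

The remaining two cases are the mirror images of the second and third rows. No node returns to a value that it has left. This settles the bounds and the edges with a constant end.

Edges inside $S_1$ or $S_2$ are always tight. An edge inside $U$ is tight at $x^*$; it is tight at $\hat x$ if it is tight at $x$, and at $\hat x'$ if it is tight at $x'$. Up to symmetry, there remain the edges $uv$ with $u\in U$ and $v\in S_1$. Here $u\in H(x')$ and $v$ takes the values $(1,0,0,0,0)$. Hence $uv$ is tight at $x$, possibly at $\hat x$, and at no other term. □

**Corollary 1** *Any two feasible bases of the edge formulation are joined by at most $m$ pivots. Moreover, every face of* FSTAB$(G)$ *satisfies the Hirsch bound.*

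*Proof* The nonbasic variables of a feasible basis correspond to a set $\mathcal N$ of $n$ linearly independent constraints that are tight at its vertex. Follow a nonrevisiting path $x^0,\dots,x^T$ between the two vertices.

At $x^t$, let $\mathcal E$ be the set of constraints tight on $[x^t,x^{t+1}]$. It has rank $n-1$. By degenerate pivots, replace members of $\mathcal N\setminus\mathcal E$ with members of $\mathcal E$ until only one is left. Replace this one with a constraint that becomes tight at $x^{t+1}$. The constraints that leave $\mathcal N$ in this way are slack at all later vertices. At $x^T$, pass to the prescribed set $\mathcal N'$ by replacing members of $\mathcal N\setminus\mathcal N'$ with members of $\mathcal N'$.

No constraint ever reenters $\mathcal N$, so there are at most $(n+m)-n=m$ pivots.

A nonrevisiting path between two vertices of a face stays in the face, and each step reaches a facet of the face that was not met before. This gives the second statement. □

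## 4 A graphic encoding of linear equations

Our aim is to realize sections of TSTAB$(D)$ and QSTAB$(D)$ by affine subspaces inside faces of the same relaxations of a larger graph.

**Definition 3** A *ternary system* consists of a finite set $I$ of variables and a family $\mathcal T$ of three-element subsets of $I$. A *solution* is a vector $h\in\mathbb R^I$ with $h_i+h_j+h_k=1$ for all $\{i,j,k\}\in\mathcal T$.

**Definition 4** Given a ternary system and a graph $D$ on a set $J\subseteq I$, their *wheel graph* is built as follows.

(i) For each $i\in I$, take a wheel $W_i$ with hub $i$. Its rim length is the least odd number that is at least five and at least the number of triples containing $i$. These wheels are disjoint.

(ii) For each triple $\{i,j,k\}$, join a rim node of $W_i$, one of $W_j$ and one of $W_k$ in a triangle. No rim node is used for two triples.

(iii) Add the edges of $D$ between the hubs in $J$.

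The triangles of the wheels and those added in (ii) are called *marked*.

The wheel graph has $O(|I|+|\mathcal T|)$ nodes. A rim node is adjacent to only one hub, and its only possible neighbors outside its wheel are the other two nodes of its triangle in (ii). Therefore the maximal cliques are the marked triangles and the maximal cliques of $D$ with at least two nodes.

**Lemma 2** *Let $G$ be a wheel graph. The vectors $x$ that make all marked triangles tight are exactly those with $x_i=h_i$ on the hubs and $x_u=(1-h_i)/2$ on the rim of $W_i$, where $h$ is a solution. For such a vector:*

(i) *if $h\in[0,1]^I$, then $x\in$* QSTAB$(G)$ *if and only if $h_J\in$* QSTAB$(D)$;

(ii) *if $\frac15\le h_i\le\frac25$ for $i\notin J$ and $\frac15\le h_i\le\frac12$ for $i\in J$, then $x\in$* TSTAB$(G)$ *if and only if $h_J\in$* TSTAB$(D)$.

*Proof* The rims are odd, so the triangles of $W_i$ are tight if and only if all its rim nodes have value $(1-x_i)/2$. The triangle of a triple $\{i,j,k\}$ is then tight if and only if $x_i+x_j+x_k=1$. Statement (i) follows from the list of maximal cliques.

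In (ii), necessity is clear. For sufficiency, note that all values lie in $[0,\frac12]$. Hence the edge constraints hold and $z=\mathbf 1-2x\ge0$. On the rim of $W_i$ we have $z_u=h_i$, and $z_u\ge\frac15$ for every node $u\notin J$. We check (1) for an odd cycle $C$.

If $C\subseteq J$, then $C$ is a cycle of $D$. If $C$ misses $J$, then it is a marked triangle or has at least five nodes, so $z(C)\ge1$.

Otherwise, $C$ has a stretch that leaves $J$ at a hub $i$ and first returns to $J$ at a hub $j$. The node after $i$ lies on the rim of $W_i$, the node before $j$ lies on the rim of $W_j$, and these two nodes are distinct. If $i=j$, then $z(C)\ge(1-2h_i)+2h_i=1$. If $i\ne j$, then $z(C)\ge(1-h_i)+(1-h_j)\ge1$. □

**Definition 5** A *computation* of length $s$ is a sequence of $s$ affine functions of $p\in\mathbb R^d$ that starts with $1,p_1,\dots,p_d$. Each further member is the sum of two earlier members, possibly equal, or the negative of an earlier member, or half of an earlier member.

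**Theorem 6** *Let $D$ be a graph and $\Pi\subseteq\mathbb R^d$. Let $\varphi_w$, $w\in V(D)$, occur in a computation of length $s$ whose members have absolute value at most $M\ge2$ on $\Pi$. Then $D$ is an induced subgraph of a graph $G$ with $O(s+|V(D)|\log M)$ nodes, which is covered by $|V(G)|-d$* marked *cliques of size at most three, such that:*

(i) *the maximal cliques of $G$ are the marked ones and the maximal cliques of $D$ with at least two nodes;*

(ii) *the vectors that make all marked cliques tight form the image of an injective affine map $p\mapsto x(p)$ on $\mathbb R^d$, and $x_w(p)=\varphi_w(p)$ for $w\in V(D)$;*

(iii) *for some node $v_0$, the value $x_{v_0}(p)$ is a strictly increasing function of $p_1$ alone, and lies in $[\frac14,\frac25]$ for $p\in\Pi$;*

(iv) *if $p\in\Pi$ and all $\varphi_w(p)\in[0,\frac12]$, then $x(p)$ is positive outside $V(D)$, and $x(p)\in$* QSTAB$(G)$ *if and only if $\varphi(p)\in$* QSTAB$(D)$;

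(v) *if $p\in\Pi$ and all $\varphi_w(p)\in[\frac13,\frac12]$, then $x(p)\in$* TSTAB$(G)$ *if and only if $\varphi(p)\in$* TSTAB$(D)$.

*Proof* Call $\eta_i=h_i-\frac13$ the *deviation* of a variable, so that a triple imposes $\eta_i+\eta_j+\eta_k=0$. A *star* consists of the triples $\{i,a,b\}$, $\{i,b,c\}$, $\{i,a,c\}$, and imposes exactly

$$\eta_a=\eta_b=\eta_c=-\eta_i/2 .$$

Attached to an existing variable at $a$ or at $i$, it copies a deviation and multiplies it by $-2$, or multiplies it by $-\frac12$. A star on four new variables, together with the triple $\{a,b,c\}$, produces variables of deviation zero. A triple with one new variable produces minus the sum of two deviations, and hence also the negative of one deviation. Each of these gadgets adds as many triples as variables, and determines the new variables without constraining the old ones.

Extend the computation by $O(|V(D)|)$ steps so that it contains $g_w=6\varphi_w-2$ for all $w$. Introduce two more names $\kappa,\kappa'$, and set $g_\kappa=g_{\kappa'}=1$.

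Start with $d+1$ free variables, of deviations $t_0,\dots,t_d$, and use the gadgets to run the computation on these inputs in place of $1,p_1,\dots,p_d$. If

$$(t_0,t_1,\dots,t_d)=\frac{(1,p_1,\dots,p_d)}{6\cdot4^k}, \tag{2}$$

then every deviation created so far is zero or, up to sign, a member of the computation divided by $6\cdot4^k$. Choose $k\ge1$ with $k=O(\log M)$ so that these deviations lie in $[-\frac1{15},\frac1{15}]$ for $p\in\Pi$.

For each $w\in V(D)\cup\{\kappa,\kappa'\}$, attach to the variable that carries $g_w$ a chain of $2k$ new stars, each multiplying by $-2$. Give the name $w$ to the output of the last star. Let $G$ be the wheel graph of this system and of the disjoint union of $D$ with the edge $\kappa\kappa'$. We mark this edge as well.

The system has $|I|-d-1$ triples, so there are $|V(G)|-d$ marked cliques. The size bound and (i) are clear.

The solutions of the system are parametrized by $t\in\mathbb R^{d+1}$, and $\eta_\kappa=\eta_{\kappa'}=4^kt_0$. The edge $\kappa\kappa'$ is thus tight if and only if $t$ has the form (2). In this case $h_w=\frac13+\frac16g_w(p)=\varphi_w(p)$ for $w\in V(D)$, and Lemma 2 gives (ii). For (iii), let $v_0$ be the hub of deviation $t_1$.

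The other variables in the chain of $w$ have deviations $(-2)^{-j}\eta_w$ with $j\ge1$. Their values lie in $[\frac14,\frac12]$ when $h_w\in[0,\frac12]$, and in $[\frac14,\frac38]$ when $h_w\in[\frac13,\frac12]$. Now (iv) and (v) follow from Lemma 2. □

We call *marked face* the face of TSTAB$(G)$ or QSTAB$(G)$ on which all marked cliques are tight.

## 5 The Hirsch bound for the clique formulation

**Lemma 3** *Every full-dimensional rational polytope $P\subset\mathbb R^d$ is affinely isomorphic to a face of* QSTAB$(G)$ *for some graph $G$, and to a face of* TSTAB$(G')$ *for some graph $G'$.*

*Proof* Let $s_1(p)\ge0,\dots,s_f(p)\ge0$ be the facet inequalities of $P$. Scale them to have dyadic coefficients and to satisfy $s_i\le\frac1{12}$ on $P$. We apply Theorem 6 with $\Pi=P$.

For $G$, let $D$ consist of $f$ isolated nodes, with $\varphi_i=s_i$. For $G'$, let $D$ consist of $f$ disjoint 7-cycles. On the $i$th cycle, let $1-2\varphi_w$ equal $\frac18$ on six nodes and $\frac14+s_i$ on the seventh, so that the inequality of this cycle reads $s_i(p)\ge0$.

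In both cases the constraints of $D$ force $p\in P$. By (iv) and (v), the marked face is $\{x(p):p\in P\}$. □

By Theorem 2, the second statement of Corollary 1 fails for both relaxations. To disprove the first one, we must prevent the pivots from leaving the face. We do this by doubling every node, which is a graphic version of the wedge operation of Klee and Walkup [15].

**Theorem 7** *There are $\varepsilon>0$ and infinitely many graphs, with no clique of more than six nodes, whose clique formulation $Ax+y=\mathbf 1$ has the following properties:*

(i) *there are two nondegenerate vertices between which every sequence of pivots has length at least $(1+\varepsilon)m$;*

(ii) *for every $b$ close enough to $\mathbf 1$ and outside finitely many hyperplanes, $\{x\ge0:Ax\le b\}$ is a simple polytope whose combinatorial diameter is at least $1+\varepsilon$ times its Hirsch bound.*

*Proof* Let $P$ be given by Theorem 2, with vertices $p,p'$ at distance greater than $f-d$. Let $G$ be the graph of Lemma 3, and let $A_0$ be the matrix of its maximal cliques, all of which are marked. By Theorem 6, $A_0$ has $m=|V(G)|-d$ linearly independent rows, and

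$$\{x\ge0:A_0x=\mathbf 1\}=\{x(q):q\in P\}.$$

Only the $f$ nodes of $D$ can vanish on this set, and they represent the facets of $P$. Since $P$ is simple, the feasible bases of $A_0$ correspond bijectively to the vertices of $P$. The $d$ nonbasic nodes are the facets through the vertex, and two bases that differ in one column correspond to adjacent vertices.

Replace every node of $G$ with two adjacent copies, and join all copies of adjacent nodes. The maximal cliques are the doubled maximal cliques of $G$, so they have at most six nodes, and the clique formulation has matrix $[A_0\ \ A_0\ \ I_m]$. Let $B$ be the basis of $p$ formed by first copies, and $B'$ the basis of $p'$ formed by second copies. They are feasible, nondegenerate and disjoint.

Suppose that at most $m$ pivots lead from $B$ to $B'$. Then every pivot removes a member of $B$ and inserts a member of $B'$. So no slack variable is ever basic. A basis cannot contain both copies of a node, hence each basis of the sequence projects to a feasible basis of $A_0$. We obtain a walk on $P$ from $p$ to $p'$, possibly with pauses.

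The walk lies on the facet represented by a node $w$ exactly when both copies of $w$ are nonbasic. The first copy never enters the basis and the second never leaves it, so these times are consecutive. Each move therefore reaches a facet that the walk has not met before. As $p$ lies on $d$ facets, there are at most $f-d$ moves, a contradiction.

Thus $m+1$ pivots are needed. In a disjoint union of copies of this graph, each pivot acts on one copy. This gives (i), where $\varepsilon$ is the reciprocal of the number of rows of one copy.

If $b$ is close to $\mathbf 1$, the two bases remain feasible, and every infeasible basis remains infeasible. If $b$ also avoids the hyperplanes spanned by the columns, all feasible bases are nondegenerate. The polytope is then simple, and its edges are the pivots. It is full-dimensional with at most $n+m$ facets, so its Hirsch bound is at most $m$. This proves (ii). □

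## 6 The monotone diameter of the two relaxations

In this section R stands for either TSTAB or QSTAB. We will use Theorem 6 to produce polygonal faces with many vertices. The next two lemmas turn such a polygon into a forced path for the unweighted problem. The first one makes the objective almost constant on the polygon while keeping the weights small.

**Lemma 4** *Let $G$ be an $n$-node graph given by Theorem 6 with $d=2$. Suppose that the marked face of* R$(G)$ *is a polygon with consecutive vertices $x(p^0),\dots,x(p^T)$, $T\ge2$. Suppose also that these vectors are positive, that all $p^t\in\Pi$, and that $p^0_1<\dots<p^T_1$. Then there are a graph $G'$ and positive integer weights $c$ of sum $O(n\log n)$, such that* R$(G')$ *has a path of length $T-1$ that is forced for $c$ and consists of positive vectors.*

*Proof* Let $G_0=G$. Obtain $G_j$ from $G_{j-1}$ by adding a wheel with hub $v_{j-1}$ and five new rim nodes, one of which is called $v_j$. Mark its five triangles. We will take $G'=G_r$ for an even $r\ge4$. Every clique and every cycle of $G_r$ lies in $G$ or in one of the new wheels.

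For $x\in$ R$(G_r)$, let $\sigma(x)$ be the total slack of the marked cliques, and let $\xi_u=x_u-\frac13$. If $u$ is on the rim of the $j$th new wheel, then $1-x_{v_{j-1}}-2x_u$ is an alternating sum of the slacks of its triangles. By induction on $j$,

$$|\xi_u-(-2)^{-j}\xi_{v_0}|\le\sigma(x)/2. \tag{3}$$

Set $n'=|V(G_4)|=n+20$ and $\delta=(n')^{-n'/2}$. Note that $\delta$ does not depend on $r$.

*Claim.* Every vertex $x$ of R$(G_r)$ with $\sigma(x)>0$ has $\sigma(x)\ge\delta$.

We may assume $\sigma(x)<\frac1{20}$. As $|\xi_{v_0}|\le\frac23$, inequality (3) gives $|\xi_u|<\frac1{24}+\frac1{40}=\frac1{15}$ on the rims with $j\ge4$. Every node of a wheel with $j\ge5$ thus has its value in $(\frac4{15},\frac25)$. In these wheels only triangles can be tight, and there are as many such triangles as nodes outside $G_4$. Since $x$ is a vertex, the tight constraints of R$(G_4)$ have rank $n'$, and all these triangles are tight.

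So $x$ restricts to a vertex of R$(G_4)$, and $\sigma(x)$ is a sum of slacks of that vertex. The constraints have coefficients in $\{0,\pm1\}$ and integer right-hand sides. Cramer's rule and Hadamard's inequality give $\sigma(x)\ge\delta$. *End of Claim.*

Choose $r=O(n\log n)$ with $2^{-r}<\delta/2$. Let $c_u$ be the number of marked cliques containing $u$, increased by one for $u=v_r$. These weights are positive and have sum $O(n+r)$. By (3), there is a constant $\gamma$ such that

$$cx\le\gamma+2^{-r}x_{v_0}-\sigma(x)/2$$

on R$(G_r)$, with equality when $\sigma(x)=0$. Hence $cx\ge\gamma$ on the face $F=\{x\in \mathrm R(G_r):\sigma(x)=0\}$. By the Claim, $cx<\gamma$ at every vertex outside $F$.

Restriction to $G$ maps $F$ injectively into the marked face of R$(G)$. Its image contains every point of that face with $x_{v_0}\in[\frac14,\frac25]$, because all new nodes then receive values in this same interval. In particular, the vectors $x(p^t)$ extend to positive, consecutive vertices $x^t$ of the polygon $F$. By Theorem 6(iii), $cx^t$ increases strictly with $t$.

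For $1\le t<T$, the neighbors of $x^t$ in $F$ are $x^{t-1}$ and $x^{t+1}$, and its neighbors outside $F$ are worse than $x^t$. So the path $x^1,\dots,x^T$ is forced. □

**Lemma 5** *Let $c$ be a vector of positive integer weights on a graph $G$. Let $G^c$ be obtained by replacing each node $v$ with $c_v$ pairwise nonadjacent copies, and joining all copies of adjacent nodes. If* R$(G)$ *has a path of positive vectors that is forced for $c$, then* R$(G^c)$ *has a path of the same length that is forced for $\mathbf 1$.*

*Proof* For a vector $y$ on $G^c$, let $\mu(y)_v$ be its largest entry on the copies of $v$. We first check that $y\in$ R$(G^c)$ if and only if $y\ge0$ and $\mu(y)\in$ R$(G)$. Necessity follows by keeping one largest copy of each node. For sufficiency, a clique of $G^c$ projects injectively to a clique of $G$. An odd cycle projects to an odd closed walk, which contains the edges of an odd cycle of $G$. With $z=\mathbf 1-2\mu(y)$, the sum of $z$ along the walk is the sum of the nonnegative numbers $(z_u+z_v)/2$ over its edges. By (1), it is at least one.

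Call a vector *symmetric* if it is constant on the copies of each node. The symmetric points of R$(G^c)$ form a copy of R$(G)$, on which the objective $\mathbf 1$ becomes $c$. A vertex of this copy is a vertex of R$(G^c)$, because its restriction to any choice of one copy per node is a vertex of R$(G)$.

Let $y$ be a positive symmetric vertex, and $g$ the direction of an improving edge at $y$. Let $\bar g$ be the symmetric vector with $\mu(\bar g)=\mu(g)$. Since $y$ is positive, both $\bar g$ and $g-\bar g$ are feasible directions at $y$. As $g$ spans an extreme ray of the cone of feasible directions, $\bar g$ is a multiple of $g$. Moreover $\bar g\neq0$, because $g$ has a positive entry. So $g$ is symmetric.

Every improving edge at $y$ is therefore an improving edge of the copy of R$(G)$. At least one exists unless $y$ is optimal. Hence the symmetric lift of the given path is forced. □

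**Theorem 8** *For all large $n$, there is an $n$-node graph $G$, with no clique of four nodes, such that* TSTAB$(G)$ *has a path of length $n^{\Omega(\log n)}$ that is forced for $\mathbf 1$.*

*Proof* Take the digraph of Theorem 3 and clear denominators, so that $a_e,b_e$ are integers with polynomially many bits. Let $\ell(p)$ be the distance from source to sink. Its breakpoints $(p,\ell(p))$ lie in the interior of a square $\Pi=[-2^\beta,2^\beta]^2$, with $\beta$ polynomial in $\nu$. We write $(p,q)$ for the points of $\Pi$.

Add a loop of length zero at the sink. Choose $L=O(\nu)$ such that $L\ge\max\{7,\nu\}$ and $L+1$ is a power of two. The paths from source to sink now correspond to the walks from source to sink with exactly $L-1$ arcs.

Define a graph $D$ as follows. It has a node $o$, and a node $(e,j)$ for each arc $e$ and each *layer* $j=1,\dots,L-1$. In layer $1$ we keep only the arcs that leave the source, and in layer $L-1$ only those that enter the sink. We join $(e,j)$ to $(e',j+1)$ when the head of $e$ is the tail of $e'$. We join $o$ to all nodes of layers $1$ and $L-1$.

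The graph $D-o$ is bipartite, and $L-1$ is even. Hence every odd cycle of $D$ consists of $o$ and a path from layer $1$ to layer $L-1$. The odd cycles with $L$ nodes correspond to the paths from source to sink, and the others have at least $L+2$ nodes.

Let $\theta=1/(L+1)$. Define $\varphi_w=(1-z_w)/2$ by

$$z_o=2\theta-\lambda q,\qquad z_{(e,j)}=\theta+\lambda(a_e+b_ep).$$

Here $\lambda$ is the largest power of $\frac12$ for which all the terms containing $\lambda$ have absolute value at most $\theta^2$ on $\Pi$. On $\Pi$ we have $0<z_w\le\frac13$, that is, $\varphi_w\in[\frac13,\frac12)$. An odd cycle $C$ with at least $L+2$ nodes satisfies

$$z(C)\ge2\theta-\theta^2+(L+1)(\theta-\theta^2)=1+\theta-\theta^2>1 .$$

If $C$ corresponds to a path of length $\ell_C(p)$, then $z(C)=1+\lambda(\ell_C(p)-q)$. Therefore, for $(p,q)\in\Pi$,

$$\varphi(p,q)\in\mathrm{TSTAB}(D)\iff q\le\ell(p).$$

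The coefficients of the $\varphi_w$ are dyadic numbers with polynomially many bits. So these functions occur in a computation with $s$ and $\log M$ polynomial in $\nu$. Theorem 6 gives a graph of size polynomial in $\nu$ whose marked face, within $\Pi$, is described by $q\le\ell(p)$. The $\nu^{\Omega(\log\nu)}$ breakpoints of $\ell$ are consecutive vertices of this polygon, and they satisfy the hypotheses of Lemma 4.

Lemmas 4 and 5 now give a graph of size polynomial in $\nu$ with a forced path of length $\nu^{\Omega(\log\nu)}$. The graph $D$ has no triangle, and none of the constructions creates a clique of four nodes. To reach exactly $n$ nodes, take $\nu=n^{\Omega(1)}$, add isolated nodes, and keep them at value one. □

*Remark 1* Polygons cannot give an exponential bound for TSTAB$(G)$. The odd closed walks of length at most $n$ are the source–sink paths of an acyclic digraph with $O(n^3)$ nodes, and on a plane their $z$-lengths are linear forms in three homogeneous parameters. By [11, Theorem 3], some set of $n^{O(\log^2n)}$ paths contains a shortest one for every value of the parameters. Hence every two-dimensional face of TSTAB$(G)$ has $n^{O(\log^2n)}$ edges.

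Cliques can follow the computation of an arbitrary circuit, and this leads to a much larger bound. The graph $D$ in the next proof is the usual graph of compatible local assignments [10].

**Theorem 9** *For all large $n$, there is an $n$-node graph $G$ such that* QSTAB$(G)$ *has a path of length $2^{\Omega(n/\log^2n)}$ that is forced for $\mathbf 1$.*

*Proof* By Theorem 4, a circuit with $g=O(k\log k)$ gates computes the $2k$ bits of $a^2$ from the $k$ bits of $a$. Adding idle gates, we assume that $g\ge\max\{4,k\}$ is a power of two and that every input is read by some gate. The *wires* of a gate are its inputs and its output.

The graph $D$ has a node for each gate and each assignment of bits to its wires that the gate allows. Two nodes are adjacent if they belong to different gates and agree on all common wires. Thus $D$ has at most $4g$ nodes, its cliques have at most $g$ nodes, and the cliques with $g$ nodes correspond to the inputs $a\in\{0,\dots,2^k-1\}$.

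Assign each input bit and each output bit to one gate that has it on a wire. For a node $w$, let $\ell_w(p,q)$ be the sum of the following terms:

- $2^{j+1-k}p$, for each input bit of weight $2^j$ that is assigned to the gate of $w$ and equals one in $w$;
- $-2^{j-2k}$, for each output bit of weight $2^j$ that is assigned to the gate of $w$ and equals one in $w$;
- $-q$, if $w$ belongs to the first gate.

Over the clique of the input $a$, these functions add up to $2\alpha p-\alpha^2-q$, where $\alpha=a/2^k$.

Let $\Pi=[0,1]\times[-1,1]$, on which $|\ell_w|\le4$, and set

$$\varphi_w=\frac1g+\frac{\ell_w}{4g^2}.$$

On $\Pi$ we have $0<\varphi_w\le(g+1)/g^2\le\frac12$. A clique with fewer than $g$ nodes has total value at most $(g^2-1)/g^2<1$. Therefore, for $(p,q)\in\Pi$,

$$\varphi(p,q)\in\mathrm{QSTAB}(D)\iff q\ge\max_\alpha\,(2\alpha p-\alpha^2).$$

The lines on the right are $2^k$ tangents to the parabola $q=p^2$. Their upper envelope has $2^k-1$ breakpoints, all in the interior of $\Pi$.

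Repeated halving produces all the terms of the $\varphi_w$ in $O(g)$ steps, and each bit contributes to at most four nodes. So the $\varphi_w$ occur in a computation with $s=O(g)$ and $M=2$. Theorem 6 gives a graph with $O(k\log k)$ nodes whose marked face has the $2^k-1$ breakpoints as consecutive vertices. They satisfy the hypotheses of Lemma 4.

Lemmas 4 and 5 give a graph with $O(k\log^2k)$ nodes and a forced path of length $2^k-3$. We take $k=\Omega(n/\log^2 n)$ and add isolated nodes as before. □

**Corollary 2** *Over graphs with $n$ nodes, the largest monotone diameter is*

(i) *at most $3n$ for* FSTAB$(G)$, *and at most $n$ for* STAB$(G)$;

(ii) *at least $n^{\Omega(\log n)}$ for* TSTAB$(G)$, *and also for* TSTAB$(G)\,\cap\,$QSTAB$(G)$;

(iii) *between $2^{\Omega(n/\log^2n)}$ and $2^{O(n\log n)}$ for* QSTAB$(G)$.

*Proof* Statement (i) is known [2,20]. Statement (ii) follows from Theorem 8, since TSTAB$(G)\subseteq$ QSTAB$(G)$ when $G$ has no clique of four nodes. The lower bound in (iii) is Theorem 9. For the upper bound, QSTAB$(G)$ has at most $2^n+n$ facets, and a $d$-polytope with $f$ facets has monotone diameter at most $f^{O(\log d)}$ [14]. □
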